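\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newcommand{\indep}{\perp \!\!\! \perp}
\DeclareMathOperator{\logit}{logit}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof that No Self-Censoring and Missing at Random Imply Missing Completely at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Missing at random (MAR) and no self-censoring (NSC) are competing assumptions for the analysis of data with non-monotone missingness. Ren, Lipsitz, Weiss and Fitzmaurice (2023) showed that a model for binary outcomes satisfying both must be missing completely at random (MCAR). Their proof eliminates the interaction parameters of a loglinear model by two nested inductions. We give a proof that consists of one identity. For any outcome, the probability of any missingness pattern is a product of two factors: MAR removes that outcome from the first, and NSC removes it from the second. No parameterization or induction over interaction terms is needed. The same identity extends the result to continuous and mixed outcomes, and determines which missingness patterns can be excluded by design without losing the conclusion.
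\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Missing at random, no self-censoring, non-monotone missingness, positivity}

\section{Introduction}
Participants in a longitudinal study often miss one visit and return for a later one. Any analysis of the resulting non-monotone data rests on an assumption about why the values are missing. The customary choice is missing at random (MAR) \citep{rubin1976}, although plausible non-monotone MAR mechanisms are hard to construct \citep{robins1997}. An alternative is the no self-censoring (NSC) model, also called itemwise conditionally independent nonresponse \citep{shpitser2016,sadinle2017,malinsky2022}. Under NSC, an outcome carries no information about its own missingness once the remaining outcomes and the remaining missingness indicators are known.

Because NSC lets missingness depend on unobserved values, it might be mistaken for a relaxation of MAR. Theorem 1 of \citet{ren2023} shows that this is wrong: for binary outcomes, the two assumptions hold together only if the data are missing completely at random (MCAR). Their proof, the only one we know of, writes the missingness mechanism in loglinear form and first shows that its normalizing denominator is constant. With $K$ outcomes, it then eliminates the $3^K-2^{K+1}+1$ interactions between outcomes and indicators. This is done by induction on the number of indicators in an interaction and, within that, on the number of outcomes.

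In this paper we obtain the theorem by comparing each missingness pattern with the pattern in which one more outcome is missing. The ingredients are familiar. Writing a ratio of joint probabilities as a ratio of full conditional probabilities is the basic step in the factorization of \citet{brook1964} and \citet{besag1974}. \citet{sadinle2017} verify NSC by comparing the same pairs of patterns, and \citet{malinsky2022} show that the highest-order interaction among the indicators is constant under NSC by removing one outcome at a time. That MAR makes the probability of every pattern in which an outcome is missing free of that outcome is used by \citet{ren2023} and by \citet{mathur2026}, who sum over those patterns. Closest to our argument is the opening step of \citet{ren2023}. Their denominator is the reciprocal of the complete-case probability, so that step amounts to our comparison for the complete-case pattern. Our observation is that, once the parameters are set aside, the comparison applies directly to every pattern, and nothing is left to eliminate. A related earlier result of \citet{mealli2015} shows that when the indicators are conditionally independent given the outcomes, MAR allows missingness to depend only on fully observed variables.

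In Section 2, we state the assumptions, prove the theorem and record its consequence for imputation. Section 3, which is not needed for the proof, treats general outcomes and zero probabilities. Section 4 concludes with a brief discussion.

\section{Methods}
Let $Y=(Y_1,\ldots,Y_K)$ be binary outcomes and $M=(M_1,\ldots,M_K)$ their missingness indicators, where $M_k=1$ means that $Y_k$ is missing. Lower-case letters denote values, and the subscript $-k$ deletes the $k$-th component of a vector. We write $p(m\mid y)$ for $P(M=m\mid Y=y)$, and abbreviate other probabilities in the same way. For a pattern $m$, let $m^{(k)}$ be the pattern obtained by setting $m_k$ to $1$. In particular, $m^{(k)}=m$ if $m_k=1$ already.

The mechanism is MAR if, for every $m$, the function $y\mapsto p(m\mid y)$ depends only on those $y_k$ with $m_k=0$. This is the definition used by \citet{ren2023}, called ``everywhere MAR'' by \citet{seaman2013}. The mechanism is MCAR if each of these functions is constant.

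\subsection{No Self-Censoring Model}
The NSC assumption is $M_k\indep Y_k\mid M_{-k},Y_{-k}$ for $k=1,\ldots,K$; that is,
\begin{equation}
p(m_k\mid m_{-k},y)\ \text{ does not depend on } y_k .
\label{eq:nsc}
\end{equation}
\citet[equation 2]{ren2023} take the joint distribution in an NSC model to be loglinear. Every cell probability is then an exponential, so that
\begin{equation}
p(m,y)>0\quad\text{for all } m,y\in\{0,1\}^K .
\label{eq:pos}
\end{equation}
We use only \eqref{eq:nsc} and \eqref{eq:pos}, so the theorem below covers all of their models. We display \eqref{eq:pos} explicitly because the statement is false if arbitrary zero cells are allowed (see Section 3.2).

\subsection{Relationship between NSC and MAR}

\begin{theorem}[\citealp{ren2023}]
\label{thm:main}
Let $(M,Y)$ have a distribution satisfying \eqref{eq:pos}. If both NSC and MAR hold, then the mechanism is MCAR.
\end{theorem}

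\begin{proof}
Fix a pattern $m$ and an index $k$. We have $p(m\mid y)=p(m_{-k}\mid y)\,p(m_k\mid m_{-k},y)$, and $p(m^{(k)}\mid y)$ factors likewise with the same first factor. Dividing one by the other gives
\begin{equation}
p(m\mid y)\;=\;p(m^{(k)}\mid y)\times
\frac{p(M_k=m_k\mid m_{-k},y)}{p(M_k=1\mid m_{-k},y)} .
\label{eq:key}
\end{equation}
On the right, the first factor does not depend on $y_k$ by MAR, because $Y_k$ is missing in the pattern $m^{(k)}$. The second does not depend on $y_k$ by NSC. Since $k$ was arbitrary, $p(m\mid y)$ is unaffected by changing any one coordinate of $y$, and is therefore constant on $\{0,1\}^K$.
\end{proof}

\subsection{Consequence for Imputation}
The imputation algorithm of \citet{ren2023} fits a model for $Y_k$ given $(Y_{-k},M_{-k})$ among subjects with $M_k=0$ and applies it to subjects with $M_k=1$. On the logit scale, the discrepancy between these two groups is
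\[
\theta_k(m_{-k},y_{-k})=\logit p(Y_k=1\mid y_{-k},m_{-k},M_k=1)-\logit p(Y_k=1\mid y_{-k},m_{-k},M_k=0).
\]
The next result evaluates it under MAR, and includes their Corollary 1.1. To state it, write the saturated loglinear model as $\log p(m,y)=\sum_{I,J}\lambda_{M_IY_J}m_Iy_J$, where $I$ and $J$ range over subsets of $\{1,\ldots,K\}$, $m_I=\prod_{i\in I}m_i$ and $y_J=\prod_{j\in J}y_j$.

\begin{corollary}
Under \eqref{eq:pos} and MAR,
\begin{equation}
\theta_k(m_{-k},y_{-k})=\log\frac{p(M_k=0,m_{-k}\mid Y_k=0,y_{-k})}{p(M_k=0,m_{-k}\mid Y_k=1,y_{-k})}.
\label{eq:theta}
\end{equation}
If the mechanism is not MCAR, then for some $k$ the function $\theta_k$ is not identically zero, and $\lambda_{M_IY_J}\neq0$ for some $I,J$ that both contain $k$.
\end{corollary}

\begin{proof}
By Bayes' rule,
\[
\logit p(Y_k=1\mid y_{-k},m)=\logit p(Y_k=1\mid y_{-k})+\log\frac{p(m\mid Y_k=1,y_{-k})}{p(m\mid Y_k=0,y_{-k})}.
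\]
Under MAR the last term vanishes when $m_k=1$, and subtracting the case $m_k=0$ gives \eqref{eq:theta}. If every $\theta_k$ vanished identically, NSC would hold and Theorem \ref{thm:main} would give MCAR. Finally, $\theta_k$ is the mixed difference of $\log p(m,y)$ in $m_k$ and $y_k$, so it equals $\sum_{I\ni k,\,J\ni k}\lambda_{M_IY_J}\,m_{I\setminus\{k\}}\,y_{J\setminus\{k\}}$. If this sum is not identically zero, one of its coefficients is non-zero.
\end{proof}

\section{Extensions}
We now examine how far the assumptions of Theorem \ref{thm:main} can be relaxed. Throughout this section, $S=\{m:P(M=m)>0\}$ denotes the set of patterns that occur.

\subsection{Results for General Outcomes}
Let each $Y_k$ take values in an arbitrary measurable space, and read MAR, NSC and MCAR as almost sure statements. The condition on $Y$ below holds whenever $Y$ has a positive density with respect to a product of $\sigma$-finite measures, so it accommodates continuous, count and mixed outcomes. The condition on $S$ holds, for example, when all $2^K$ patterns occur. We do not assume that the conditional probabilities $p(m\mid Y)$ are positive.

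\begin{proposition}
\label{prop:general}
Suppose that the law of $Y$ has the same null sets as a product $\mu=\mu_1\times\cdots\times\mu_K$ of probability measures, and that $m^{(k)}\in S$ for all $m\in S$ and all $k$. Then NSC and MAR together imply MCAR.
\end{proposition}

\begin{proof}
All equalities in this proof hold almost surely. For $m\notin S$ we have $p(m\mid Y)=0$. For $m\in S$ we use induction on the number of observed outcomes, and first show that $p(m\mid Y)$ is a function of $Y_{-k}$ for each $k$. If $m_k=1$, this follows from MAR. If $m_k=0$, then $m^{(k)}\in S$ has fewer observed outcomes, so $p(m^{(k)}\mid Y)$ equals the constant $c=P(M=m^{(k)})>0$. By NSC,
\[
c=q(Y_{-k})\,\{c+p(m\mid Y)\},\qquad q(Y_{-k})=p(M_k=1\mid m_{-k},Y_{-k}).
\]
Hence $q>0$ and $p(m\mid Y)=c(1-q)/q$. This is \eqref{eq:key}, and its right side is a function of $Y_{-k}$.

It follows that, for each $k$, integrating $p(m\mid y)$ over $y_k$ against $\mu_k$ leaves it unchanged $\mu$-almost everywhere. By Fubini's theorem these integrations preserve equality almost everywhere. Performing all $K$ of them shows that $p(m\mid Y)$ equals the constant $\int p(m\mid y)\,d\mu(y)$.
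\end{proof}

Some condition on the law of $Y$ is necessary. If $K=2$ and $Y_1=Y_2$ is a fair coin, then NSC holds for every mechanism. Assigning probabilities $(3-y_1)/8$, $(1+y_1)/8$, $1/4$ and $1/4$ to the patterns $(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$ gives a mechanism that is MAR but not MCAR.

\subsection{Results for Restricted Sets of Patterns}
We return to binary outcomes with $p(y)>0$ for all $y$, and suppose that some patterns are excluded by design. We say that a mechanism has \emph{pattern set} $S$ if, for every $y$, $p(m\mid y)>0$ exactly when $m\in S$. For a given $k$, identity \eqref{eq:key} is then valid for every $m\in S$ outside the set
\[
B_k=\{m\in S: m^{(k)}\notin S\}.
\]

\begin{proposition}
\label{prop:patterns}
Let $S\subseteq\{0,1\}^K$ be non-empty. Every NSC and MAR mechanism with pattern set $S$ is MCAR if and only if $|B_k|\le1$ for all $k$.
\end{proposition}

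\begin{proof}
Suppose that $|B_k|\le 1$ for all $k$, and fix $k$. The probability $p(m\mid y)$ is zero for $m\notin S$, and is free of $y_k$ for $m\in S\setminus B_k$ by \eqref{eq:key}. At most one pattern remains, and its probability is also free of $y_k$ because the probabilities sum to one. As $k$ was arbitrary, the mechanism is MCAR.

Conversely, let $a$ and $b$ be distinct members of some $B_k$, so that $a_k=b_k=0$. Define
\[
p(a\mid y)=\frac{1+y_k/2}{|S|},\qquad p(b\mid y)=\frac{1-y_k/2}{|S|},
\]
and give every other member of $S$ probability $1/|S|$. This mechanism is MAR, since $Y_k$ is observed in both $a$ and $b$, and it is not MCAR. It satisfies NSC at each index $l\ne k$ because it does not involve $y_l$. At index $k$, if $M_{-k}$ equals $a_{-k}$ or $b_{-k}$ then $M_k=0$ with probability one. For any other value of $M_{-k}$, both compatible patterns have probabilities that are constant in $y$. Thus NSC holds at index $k$ as well.
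\end{proof}

For example, let $S$ consist of the $K+1$ monotone dropout patterns, in which exactly the first $j$ outcomes are observed, $j=0,\ldots,K$. Then $B_k$ consists of the patterns with $j>k$, so $|B_k|=K-k$. The conclusion of Theorem \ref{thm:main} therefore survives for $K\le2$ and fails for every $K\ge3$.

\section{Discussion}
Identity \eqref{eq:key} shows why MAR and NSC leave so little room when imposed together. MAR removes $Y_k$ from the probabilities of the patterns in which it is missing. NSC removes $Y_k$ from the odds that link each of those patterns to its partner in which $Y_k$ is observed. Every pattern is of one of these two kinds, so none can depend on $Y_k$. The argument treats each index separately, and it can be repeated conditionally on always-observed covariates $X$, in which case the conclusion is $M\indep Y\mid X$.

The proof also locates the role of positivity, which is to ensure that the partner pattern occurs. When the design excludes patterns, as monotone dropout does, mechanisms that are both NSC and MAR need not be MCAR, and Proposition \ref{prop:patterns} identifies the designs for which this happens.

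\end{document}
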